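# From Markovian States to Traps: The Limit of Safe Redundancy for Tabular Multi-Step Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Maasch and Gan construct a minimal Markovian state from a causal graph and recommend adding redundant variables to it. Every such enlargement represents the optimal Q-function exactly. We ask *which enlargements are safe to learn with.* We study discounted tabular Q-learning with a fixed selection of variables, on stationary graphs in which every variable may depend on the previous action. A *trap* is a suboptimal policy that visits every reachable input and is strictly greedy for its own learned values. With a small exploration rate, the learner ends in any given trap with positive probability.

For $n$-step targets and discount $\gamma$, we prove that some model on the graph has a trap **if and only if** the enlargement violates a graphical closure condition and $\gamma+\dots+\gamma^n>1$. The model is a three-armed bandit with a suitable initial distribution. As $\gamma\to1$, its trap can be made to earn a fraction tending to $1/n$ of the optimal value, the least possible with bandit rewards.

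Two further constructions hold for $\gamma$ near one. If a reward parent depends on its own previous value, every non-closed enlargement admits, for long targets, a trap that starts from a blank history and loses almost all value. On a three-variable graph, for every $n\ge2$, one redundant variable can freeze the learner at its random initial policy with probability arbitrarily close to one, given a zero initial table and small exploration.

## 1 Introduction

An agent that observes many variables over time must decide which of them form its state. Xu, Maasch and Gan (2026) use a time series causal graph to construct a minimal Markovian state, and report that deep RL does better with more than this. Their method, Causal MOSE, always keeps the minimal state and lets a selection layer add any other variable–lag pairs. Its guarantee is *sufficiency*: whatever is added, the input determines $Q^*$.

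For tabular one-step Q-learning, sufficiency is enough (Li et al., 2006; Majeed and Hutter, 2018). However, MOSE is offered as an input to any deep RL algorithm, and many of these use multi-step targets. Its Atari backbone, R2D2, was published with five-step targets and $\gamma=0.997$ (Kapturowski et al., 2019). A multi-step target contains the agent's own later actions. Once those actions respond to redundant variables, the dynamics of those variables affect the target.

This raises the question: *given the graph, which variables can be added to the minimal state without creating suboptimal limits of learning?* Unless the targets are very short or heavily discounted, the answer is that the enlargement must itself be Markovian in every model on the graph. For example, if single frames are Markovian, then the stacks with lags $\{0\}$ and $\{0,1,2\}$ are safe, while the stack with lags $\{0,2\}$ is not.

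**Contributions** In the tabular, fixed-mask setting of Section 3, we prove three results.

1. *An exact criterion.* For every graph and every superset of the minimal state, we determine whether some model has a trap (Theorem 4.1). The initial distribution is part of the model. With bandit rewards and R2D2's $n$ and $\gamma$, the worst-case share of the optimal value lies between $20\%$ and $20.2\%$.
2. *Almost total loss from a blank start.* If a reward parent has a lag-one autodependency, then for $\gamma$ near one and long targets, every non-closed superset admits a trap from the all-zero history with an arbitrarily small share of the optimal value (Theorem 4.3).
3. *Failure with high probability.* On a three-variable graph, for every $n\ge2$, with $\gamma$ near one and small exploration, one added variable can prevent any policy improvement from a zero table with random tie-breaking (Theorem 4.4).

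## 2 Related Works

**Q-Learning with Non-Markovian Inputs** Singh et al. (1994) described the limits of Q-learning on aliased observations through occupancy-weighted fixed points, which we also use. Li et al. (2006) and Majeed and Hutter (2018) showed that one-step Q-learning is sound when the input determines $Q^*$. We find the target length at which suboptimal limits appear. Eberhard et al. (2026) study reactive learning under other assumptions on the aliasing. Our estimate for short targets resembles the contraction conditions of Harutyunyan et al. (2016).

**Spurious Limits** Suboptimal limits under partial observation or function approximation are well known (Pendrith and McGarity, 1998; Young and Sutton, 2020; Gopalan and Thoppe, 2022; Gözel, 2026). The closest work is Bhandari and Russo (2024). They show that closure under policy improvement rules out bad local optima of policy gradient, and that containing an optimal policy does not. Their example merges two states with different costs. Our inputs contain an entire exact Markovian state, and we give a counterexample for every non-closed input on every graph in our class.

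**Self-Enforcing Behavior** Suau et al. (2023) study correlations that a policy creates and then relies on. Our stable policies are related to the multiself-consistent strategies of Piccione and Rubinstein (1997). The permanent punishments in our constructions follow the trigger strategies of Friedman (1971). In the opposite direction, Bhaskar et al. (2013) show that finite memory and payoff perturbations can force equilibria to ignore payoff-irrelevant history.

## 3 Preliminaries

**Graphs and Models** The agent observes $\mathbf X_t=(X_t^1,\dots,X_t^m)$, and $Z_t=(\mathbf X_t,\dots,\mathbf X_{t-W})$ is the *window*. The causal graph $\mathcal G$ is acyclic and invariant under time shifts. The parents of $X^i_{t+1}$ are the action $A_t$, some entries of $Z_t$, and some entries of $\mathbf X_{t+1}$. Thus the action may affect every variable, as in the synthetic environments of Xu et al. The parents of the reward $R_t$ are $A_t$ and a nonempty subset of $\mathbf X_t$.

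A *model* on $\mathcal G$ consists of:

- finite alphabets and a finite action set;
- a time-invariant conditional probability table for each variable given its parents;
- a reward function of the reward's parents, with values in $[0,1]$;
- a law $\rho$ for $Z_0$.

The model has *bandit rewards* if the reward depends only on the action. For $\gamma\in(0,1)$, let $J(\pi)=\mathbb E^\pi\sum_{t\ge0}\gamma^tR_t$, and let $J^*$ be its maximum over all policies.

**Masks** The *coordinate* $(i,\ell)$, with $0\le\ell\le W$, stands for $X^i_{t-\ell}$. A *mask* $U$ is a set of coordinates, and the *input* $U_t$ lists their values at time $t$. A window or input is *reachable* if some action sequence gives it positive probability.

**Definition 3.1 (Closed and sufficient masks).** The coordinate $(j,h)$ *feeds* $(j,h+1)$ if $h<W$. It also feeds $(i,0)$ if $\mathcal G$ has a directed path from $X^j_{t-h}$ to $X^i_{t+1}$ whose vertices after the first lie in $\mathbf X_{t+1}$. A mask is *closed* if it contains every coordinate that feeds one of its members. Let $S$ be the least closed mask containing the reward's parents in $\mathbf X_t$. A mask is *sufficient* if it contains $S$.

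Running the backward construction of Xu et al. until it stops growing gives $S$. The sufficient masks are those that Causal MOSE permits.

**Proposition 3.2.** *Let $U$ be sufficient. In every model, $Q^*(Z_t,a)$ is a function of $(U_t,a)$. Moreover, $U_t$ is a controlled Markov process in every model if and only if $U$ is closed.*

**Multi-Step Q-Learning** Let the target length $N$ be a random positive integer, and put
$$\phi=\mathbb E\,\gamma^N,\qquad \kappa=\mathbb E\,(\gamma+\dots+\gamma^N)=\frac{\gamma(1-\phi)}{1-\gamma}.$$
A constant $N=n$ gives uncorrected $n$-step targets. A geometric $N$ gives, in expectation, the $\lambda$-return of Peng and Williams (1996), with $\kappa=\gamma/(1-\gamma\lambda)$.

> **Algorithm 1.** Fix $\epsilon\in(0,1)$, an initial table $Q$ with entries in $[0,1/(1-\gamma)]$, and a tie-breaking order on the actions at each input. In each round:
>
> 1. Independently draw $N$ and a time $T$ with $\mathbb P(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$.
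> 2. Run the $\epsilon$-greedy policy of $Q$ for $T+N$ steps from $Z_0\sim\rho$.
> 3. Form the target $\sum_{s=0}^{N-1}\gamma^sR_{T+s}+\gamma^N\max_aQ(U_{T+N},a)$.
> 4. Set $Q(U_T,A_T)$ to the mean of all targets that this entry has received.

The learner *settles* on $\pi$ if, from some round on, its greedy policy equals $\pi$ on all reachable inputs.

**Stable Policies and Traps** Let $\pi$ map reachable inputs to actions, and let $\mu_\pi$ be the law of $Z_T$ under $\pi$. A *belief* $b$ assigns to each reachable input $u$ a law $b(\cdot\mid u)$ on the reachable windows that show $u$. It is *consistent* with $\pi$ if it equals the conditional law of $\mu_\pi$ at every input that $\pi$ visits.

Define
$$(\mathcal T_{\pi,b,\epsilon}Q)(u,a)=\mathbb E\Big[\sum_{s=0}^{N-1}\gamma^sR_s+\gamma^N\max_{a'}Q(U_N,a')\Big],\tag{1}$$
where $Z_0\sim b(\cdot\mid u)$, $A_0=a$, and later actions are $\epsilon$-greedy around $\pi$. This is a sup-norm contraction with modulus $\phi\le\gamma$. Its fixed point $Q_{\pi,b,\epsilon}$ is therefore continuous in $(b,\epsilon)$. We write $Q_{\pi,b}$ when $\epsilon=0$.

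**Definition 3.3 (Stable policies and traps).** The policy $\pi$ is *stable* if it is greedy for $Q_{\pi,b}$ for some consistent $b$. It is a *trap* if, in addition, it is the only greedy policy, it visits every reachable input, and $J(\pi)<J^*$.

These notions govern where Algorithm 1 can settle.

**Proposition 3.4.** *Fix a model, a mask, $\gamma$, and an almost surely finite $N$.*

*(a) For all small enough $\epsilon$, almost surely the learner settles on no policy that is not stable.*

*(b) Let $\pi$ be a trap. For all small enough $\epsilon$ and every initial table, the learner settles on $\pi$ with positive probability. This remains true, on the originally reachable inputs, after any small enough perturbation of the model's probabilities and rewards.*

Proofs are in Appendices B and C. By (b), a trap causes failure on an open set of models. The failures below therefore survive when edges that our constructions ignore have weak nonzero effects.

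## 4 Safe Masks & Traps

Section 4.1 gives the criterion. Section 4.2 removes the designed initial distribution, and Section 4.3 makes failure likely. Complete proofs are in Appendix D.

### 4.1 A Graphical Criterion with a Sharp Threshold

**Theorem 4.1 (Criterion for safe redundancy).** *Fix $\mathcal G$, a sufficient mask $U$, $\gamma$, and the law of $N$. Some model on $\mathcal G$ has a trap if and only if $U$ is not closed and $\kappa>1$. More precisely:*

1. ***Safety.*** *If $U$ is closed or $\kappa<1$, every stable policy in every model is optimal. If $\kappa=1$, no model has a trap.*
2. ***Failure.*** *If $U$ is not closed and $1/\kappa<\eta<1$, some model has a trap with $J(\pi)\le\eta J^*$. It has three actions, bandit rewards, deterministic transitions, and alphabets of size at most $12$.*
3. ***Tightness.*** *With bandit rewards and $\mathbb EN<\infty$, every stable policy has $J(\pi)\ge J^*/\mathbb EN$.*

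By Proposition 3.4, when $\kappa\ne1$ the same criterion decides whether some model lets the learner settle on a suboptimal policy for arbitrarily small $\epsilon$.

| Target | Non-closed masks admit traps exactly when |
|---|---|
| one-step | never |
| two-step | $\gamma>(\sqrt5-1)/2$ |
| $n$-step | $\gamma+\dots+\gamma^n>1$ |
| $\lambda$-return | $\lambda>(1-\gamma)/\gamma$ |

A non-closed mask has a coordinate that is invisible now and can be revealed one step later. We store a bit there, and the next input shows whether the agent's action matched it. The agent reads a mismatch as a sign that the next hidden bit is 1, and under its own policy this inference is always correct. After a deviation it is wrong, so the response causes another mismatch, indefinitely.

In a closed mask, the lags of each variable form an initial segment. Hence at most $(W+2)^m$ of the $2^{m(W+1)}$ masks are closed. Any proposed mask can be repaired by repeatedly adding the coordinates that feed it. When $\kappa>1$, this gives the unique smallest superset of a sufficient mask that has no trap in any model.

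**Remark 4.2 (Monte Carlo targets).** Definition 3.3 and Theorems 4.1 and 4.3 also apply to $N=\infty$, where $\phi=0$ and the threshold is $\gamma>1/2$. A trap is then a strict local maximum of $J$ among randomized policies on the reachable inputs. Indeed, the policy gradient theorem (Sutton et al., 2000) gives
$$J(\pi')-J(\pi)=\frac1{1-\gamma}\sum_{u,a}\mu_\pi(u)\big(\pi'(a\mid u)-\pi(a\mid u)\big)Q_{\pi,b}(u,a)+O(\|\pi'-\pi\|^2),$$
and the sum is at most a negative constant times $\|\pi'-\pi\|$.

### 4.2 Traps from a Blank Start

Theorem 4.1 chooses the law of the initial window. One autodependency and long targets make this unnecessary.

**Theorem 4.3 (Almost total loss).** *Suppose that some reward parent $X^{i}_t$ has the edge $X^{i}_t\to X^{i}_{t+1}$. Let $U$ be sufficient and not closed, and let $\delta\in(0,1)$. There are a model whose initial window is all zeros and a policy $\pi$ with the following property. For all $\gamma$ close enough to $1$ and all $N$ with $\phi<1-\gamma$, the policy $\pi$ is a trap and $J(\pi)\le\delta J^*$.*

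The policy maintains a rolling checksum of its last $K$ actions. Updating the checksum requires only the oldest of them, whereas verifying it requires all of them. Because one is missing from the input, the agent can maintain the checksum but cannot detect that it is broken.

### 4.3 Failure with High Probability

The probability in Proposition 3.4(b) may be small. It can also be close to one. Consider the graph with $W=0$, variables $X,H,Y$, and reward parent $X$. Its edges between observed variables are $H_t\to H_{t+1}$ and $H_t\to Y_t$. The minimal state is $\{X\}$. We use the mask $\{X,Y\}$.

**Theorem 4.4 (One variable stops learning).** *For every $n\ge2$ and $\delta\in(0,1)$, there is a model on this graph, with bandit rewards, for which the following holds. Take $\gamma$ close enough to $1$ and then $\epsilon$ small enough. Run Algorithm 1 with $N=n$, the zero table, and independent uniformly random tie-breaking orders. With probability at least $1-\delta$, the greedy policy never changes and has value at most $(1/n+\delta)J^*$.*

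The variable $H$ records the agent's first response to each value of $Y$ in an episode. If the agent later responds differently, $H$ shows it forever a value at which it chose a worthless arm. Every table entry is still updated infinitely often.

In the same model, for small $\epsilon$, the masks $\{X\}$ and $\{X,H,Y\}$ can settle only on optimal policies. With the mask $\{X,Y\}$ and $n=1$, the table converges to $Q^*$, by Lemma C.1 with $\beta=0$.

## AI Use Statement

An AI system produced the results, proofs and text. No experiments were run.

# Appendix

## A Limitations

The results concern tables, fixed masks, uncorrected targets, and exploration rates below a model-dependent constant. They do not describe the training of a neural selector. They also do not contradict the Causal MOSE experiments, whose algorithm is finite-horizon and uses single transitions.

The safety statement identifies where the learner can settle, but does not assert that it settles. The threshold $\kappa=1$ is proved sharp when the initial distribution is free. We do not determine the threshold for a blank start.

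## B Proof of Proposition 3.2

Let $U$ be closed. Each entry of $U_{t+1}$ with positive lag is an entry of $U_t$. Consider the remaining entries together with their same-time ancestors. All their earlier parents lie in $U_t\cup\{A_t\}$. Sampling them in topological order shows that the law of $U_{t+1}$ given the past depends only on $(U_t,A_t)$.

Apply this to $S$. Since $S$ contains the reward's parents, value iteration from zero stays within functions of $(S_t,a)$. Thus $Q^*$ is such a function.

The converse uses a device that we will reuse. We regard each variable as a tuple of *fields*. A variable given no field is constant.

**Lemma B.1 (Echo).** *Suppose that $(j,h)\notin U$ feeds a member of $U$, and let $X^j$ have a field $C$. By adding at most one field per variable, with the alphabet of $C$, we can arrange that the input has a field $E$ with $E_{t+1}=C_{t-h}$. No field of $U_t$ is a copy of $C_{t-h}$.*

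*Proof.* If the member is $(j,h+1)$, take $E_t=C_{t-h-1}$. Otherwise, give each variable after the first on the path of Definition 3.1 a new field. The first new field copies $C_{t-h}$, and each later one copies its predecessor. Let $E$ be the last.

The copies of $C$ in $U_t$ have the form $C_{t-\ell}$ with $(j,\ell)\in U$, or $C_{t-h-1-\ell}$ with $\ell\ge0$. Neither is $C_{t-h}$. ∎

If $U$ is not closed, apply the lemma with $C_{t+1}=A_t\in\{0,1\}$, a zero initial window, and independent uniform actions. For $t\ge h+1$, the input $U_{t+1}$ shows $A_{t-h-1}$. This action is part of the history but is independent of $(U_t,A_t)$, so the Markov property fails. ∎

## C Proof of Proposition 3.4

We use a uniform version of a standard stochastic approximation argument (Tsitsiklis, 1994). Put $\bar R=1/(1-\gamma)$. All targets and table entries of Algorithm 1 lie in $[0,\bar R]$.

**Lemma C.1 (Running means).** *Let $V_k\in[0,\bar R]^d$ be a table after $k$ rounds, and let $\bar V\in[0,\bar R]^d$. In each round, at most one entry receives a target in $[0,\bar R]$ and becomes the mean of its targets. Suppose that in round $k+1$:*

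- *given the past, each entry is chosen with probability at least $p>0$;*
- *given the past and the chosen entry $x$, the target's mean is within $\gamma\|V_k-\bar V\|_\infty+\beta$ of $\bar V(x)$.*

*For all $\xi,\delta>0$ there is $k_0=k_0(d,p,\gamma,\xi,\delta)$ such that, with probability at least $1-\delta$,*
$$\|V_k-\bar V\|_\infty\le\frac{\beta}{1-\gamma}+\xi\qquad\text{for all }k\ge k_0.$$

*Proof.* Put $\xi'=(1-\gamma)\xi/4$. Let $n_k(x)$ count the updates of $x$. Let $M_k(x)$ be the sum of their targets minus the corresponding conditional means.

Azuma's inequality and a union bound over $x$ and $k$ give a number $k_1$, depending only on the listed parameters, such that with probability at least $1-\delta$,
$$n_k(x)\ge pk/2\quad\text{and}\quad|M_k(x)|\le\xi'pk/2\qquad\text{for all }x\text{ and }k\ge k_1.$$

On this event, suppose that the error is at most $\omega$ from round $k'\ge k_1$ on. Then for $k\ge k'$,
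$$|V_k(x)-\bar V(x)|\le\xi'+\frac{2\bar Rk'}{pk}+\gamma\omega+\beta.$$
The right side is at most $\gamma\omega+\beta+2\xi'$ once $k\ge2\bar Rk'/(p\xi')$. Start with $\omega=\bar R$ and repeat this step $i$ times, where $\gamma^i\bar R\le\xi/2$. ∎

**A forced learner.** Fix $\pi$, and let $\mathcal U_0$ be the set of inputs reachable in the original model. The *forced learner* is Algorithm 1, except that on $\mathcal U_0$ it acts $\epsilon$-greedily around $\pi$. Let $\mathcal E_k$ be the event that the greedy policy equals $\pi$ on $\mathcal U_0$ in every round after round $k$.

The first $k$ rounds have countably many outcomes. Since $\epsilon>0$, the same outcomes have positive probability for both learners. Given an outcome, the learners can be coupled until $\mathcal E_k$ fails. Hence $\bigcup_k\mathcal E_k$ has positive probability for one learner exactly when it does for the other. This also holds in any perturbed model.

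**Part (a).** The forced learner has a fixed behavior policy, which gives every reachable entry positive probability. The law of $Z_T$ given $(U_T,A_T)=(u,a)$ does not depend on $a$. Call it $b_\epsilon(\cdot\mid u)$. By Lemma C.1 with $\beta=0$, the table converges almost surely to $Q_{\pi,b_\epsilon,\epsilon}$. So if the real learner settles on $\pi$ with positive probability, then $\pi$ is greedy for this table.

Suppose that this happens along a sequence $\epsilon\to0$. Pass to a subsequence with $b_\epsilon\to b$. The law of $Z_T$ is continuous in $\epsilon$, so $b$ is consistent with $\pi$. By continuity of the fixed point, $\pi$ is stable. There are finitely many policies, so (a) follows.

**Part (b).** Run the forced learner in a perturbed model, and let $\epsilon$ and the perturbation tend to zero. Couple its episode step by step with an episode of $\pi$ in the original model. While they agree, all inputs lie in $\mathcal U_0$. Since $T+N$ is almost surely finite, the probability of disagreement tends to zero, uniformly in the current table. The same holds for a rollout from any originally reachable window and any first action.

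A trap has $\mu_\pi(u)>0$ for all $u\in\mathcal U_0$. Therefore each entry $(u,a)$ with $u\in\mathcal U_0$ is chosen with probability at least a positive constant times $\epsilon$. Its target has conditional mean within $\beta$ of $(\mathcal T_{\pi,b,0}Q)(u,a)$, where $b$ is the consistent belief and $\beta\to0$.

By Lemma C.1, the limiting error of these entries from $Q_{\pi,b}$ is almost surely at most $\beta/(1-\gamma)$. Once this is below half the smallest greedy margin of $\pi$, the forced learner satisfies $\bigcup_k\mathcal E_k$ almost surely. The real learner then does so with positive probability. ∎

The coupling also shows that any policy agreeing with $\pi$ on $\mathcal U_0$ has value near $J(\pi)$ in the perturbed model. Since $J^*$ is continuous in the model, such a policy remains suboptimal.

## D Technical Details in Section 4

### D.1 Proof of Theorem 4.1

**Safety for closed masks.** Let $\pi$ be greedy for $Q=Q_{\pi,b}$. By Appendix B, the inputs form an MDP, and (1) does not depend on $b$. Since $\pi$ is greedy, $Q$ also solves the fixed-point equation with the maximum replaced by the action of $\pi$. The unique solution of that equation is the true action-value function $Q^\pi$. Thus $\pi$ is greedy for $Q^\pi$, and so it is optimal.

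**Safety for short targets.** Let $U$ be any sufficient mask, and let $\pi$ be greedy for $Q=Q_{\pi,b}$. On reachable inputs, define
$$V(u)=Q(u,\pi(u)),\quad g(u)=V^*(u)-Q^*(u,\pi(u)),\quad\Delta=V^*-V,\quad D=Q^*-Q.$$
These are well defined by Proposition 3.2, and $g\ge0$. Telescoping the Bellman equation along the rollout in (1) gives
$$D(u,a)=\mathbb E\Big[\sum_{s=1}^{N-1}\gamma^sg(U_s)+\gamma^N\Delta(U_N)\Big].\tag{2}$$
Also $\Delta(u)=g(u)+D(u,\pi(u))$. Hence $\min\Delta\ge\phi\min\Delta$, so $\Delta\ge0$. It follows that $D\ge0$ and $g\le\Delta$.

Put $\bar g=\max g$ and $\Gamma=(\kappa-\phi)\bar g+\phi\max\Delta$. If $a^*$ is optimal at $u$, then greediness and (2) give
$$\Delta(u)\le D(u,a^*)\le\Gamma.\tag{3}$$
Thus $\max\Delta\le\Gamma$, which yields $\Gamma\le\frac{\kappa-\phi}{1-\phi}\,\bar g$.

Suppose that $\pi$ is suboptimal, so that $\bar g>0$. At an input with $g(u)=\bar g$,
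$$\bar g\le\Delta(u)\le\frac{\kappa-\phi}{1-\phi}\,\bar g.$$
Therefore $\kappa\ge1$. If $\pi$ is the only greedy policy, the first inequality in (3) is strict at this input, because $\pi(u)\ne a^*$. In that case $\kappa>1$.

**Failure.** Take actions $0,1,\star$ with rewards
$$r(0)=\eta,\qquad r(1)=0,\qquad r(\star)=1.$$
Give one reward parent a field $L$ with $L_{t+1}=A_t$. It is part of the input, because $U$ is sufficient.

Choose $(j,h)\notin U$ that feeds a member of $U$. Give $X^j$ a binary field $C$ with $C_{t+1}=0$ for $t\ge0$, and apply Lemma B.1. Each alphabet has at most $3\cdot2\cdot2$ letters. Put
$$B_t=C_{t-h},\qquad F_t=\mathbf 1\{L_t\ne E_t\}.$$
Then $F_t$ is a function of the input, $B_t$ lies outside the mask, and
$$F_{t+1}=\mathbf 1\{A_t\ne B_t\}.\tag{4}$$
Let $\pi$ play $A_t=F_t$.

Let $\mathcal Z_0$ consist of all windows whose $C$ fields vanish at lags below $h$. Every transition from $\mathcal Z_0$ leads to a window of $\mathcal Z_0$ with $B=0$. Let $\rho$ be uniform on the windows of $\mathcal Z_0$ with $B=F$.

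Any window of $\mathcal Z_0$ can be made to satisfy $B=F$ by resetting $B$, which leaves its input unchanged. So every reachable input has positive probability at time zero. Under $\pi$ we have $B_0=F_0$, and (4) gives $B_t=F_t=0$ for $t\ge1$. The consistent belief is therefore supported on windows with $B=F$.

From such a window there are two cases.

- If the first action is $F$, then all later times have $F=0$ and reward $\eta$.
- Otherwise, the next window has $F=1$ and $B=0$. By (4) this persists, and all later rewards are $0$.

Set $v_0=\eta/(1-\gamma)$ and $v_1=\gamma v_0$, and define
$$Q(u,a)=\begin{cases}v_{F(u)}&\text{if }a=F(u),\\ r(a)+\phi v_1&\text{otherwise.}\end{cases}$$
Since $(1-\phi)v_1=\eta\kappa>1$, we have $r(a)+\phi v_1<v_1<v_0$. So $\pi$ is the only greedy policy for $Q$, and $\max_aQ(u,a)=v_{F(u)}$. The two cases now show that $Q$ is the fixed point of (1) at $\epsilon=0$.

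Finally, $J(\pi)\le\eta/(1-\gamma)=\eta J^*$. Thus $\pi$ is a trap.

**Tightness.** Let $r^*$ be the largest reward, so that $J^*=r^*/(1-\gamma)$. Let $\pi$ be stable, and define $V$ as above. Comparing with the best arm gives $\min V\ge r^*+\phi\min V$, so $\min V\ge r^*/(1-\phi)$.

Write $\mu=\mu_\pi$. Let $P$ and $r_\pi$ be the transition kernel and reward on windows under $\pi$. By the definition of $\mu$, we have $\gamma^s\mu P^s\le\mu$ for every $s\ge0$. Hence $\nu=\mu-\mathbb E[\gamma^N\mu P^N]$ is a nonnegative measure of mass $1-\phi$.

Average the fixed-point equation at $(u,\pi(u))$ over $\mu$. Since the belief is consistent, this gives the equality in
$$r^*\le\nu V=\mathbb E\sum_{s=0}^{N-1}\gamma^s\mu P^sr_\pi\le(\mathbb EN)\,\mu r_\pi=(\mathbb EN)(1-\gamma)J(\pi).\qquad∎$$

### D.2 Proof of Theorem 4.3

**The model.** Actions lie in $\mathbb Z_q$, and arithmetic on fields is modulo $q$. Choose $(j,h)\notin U$ that feeds a member of $U$, and apply Lemma B.1 with $C_{t+1}=A_t$. Through these fields, the input shows $(A_{t-d})_{d\in\mathcal D}$ for a finite set $\mathcal D$ of positive integers with $h+1\notin\mathcal D$ and $h+2\in\mathcal D$. Let $K=\max\mathcal D$.

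Give the autodependent reward parent the further field
$$(\tau_t,\ \tau_{t-1},\ \tilde A_{t-1},\dots,\tilde A_{t-K+1}).$$
Each new $\tau_{t+1}$ is independent and uniform, and $\tilde A_t=A_t+\nu_t$. The independent noise $\nu_t$ is set to zero with probability $\theta\in(0,1)$ and is otherwise drawn uniformly. This field is updated from its previous value and the action, as the graph permits.

Let
$$R_t=\mathbf 1\Big\{A_t+\sum_{d=1}^{K-1}\tilde A_{t-d}=\tau_t\Big\}.$$
The agent can always earn $1$, so $J^*=1/(1-\gamma)$. The zero initial window corresponds to $A_s=\nu_s=0$ for $s<0$ and $\tau_s=0$ for $s\le0$.

**The policy.** Let $\pi$ play $A_t=A_{t-K}+\tau_t-\tau_{t-1}$. Define the checksum error
$$e_t=\sum_{d=0}^{K-1}A_{t-d}-\tau_t.$$
The action of $\pi$ is the only one for which $e_t=e_{t-1}$. Since $e_{-1}=0$, the error is always zero under $\pi$. After a single deviation it stays at a nonzero constant. Moreover,
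$$R_t=\mathbf 1\Big\{e_t+\sum_{d=1}^{K-1}\nu_{t-d}=0\Big\}.\tag{5}$$

**Every reachable input is visited.** At any time and under any actions, the input is the same fixed function of
$$(\tau_t,\dots,\tau_{t-W-1}),\qquad(\tilde A_{t-1},\dots,\tilde A_{t-W-K+1}),\qquad(A_{t-d})_{d\in\mathcal D}.$$
We show that under $\pi$, at $t=W+K+1$, these take any prescribed values with positive probability.

Under $\pi$, every sequence $A_1,\dots,A_t$ has positive probability, and $\tau_s=A_s+\dots+A_{s-K+1}$. Choose the sequence as follows.

1. Fix $A_{t-d}$ for $1\le d\le K$ with $d\ne h+1$, using the prescribed value when $d\in\mathcal D$.
2. Solve for $A_{t-h-1}$ from $\tau_{t-1}$, and then for $A_t$ from $\tau_t$.
3. Solve successively for $A_{t-K-1},\dots,A_1$ from $\tau_{t-2},\dots,\tau_{t-W-1}$.

The noises are independent of these actions and have full support. So the $\tilde A$'s can take their prescribed values too.

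**The policy is strictly greedy.** Put $\eta=\theta^{K-1}$. A sum of $K-1$ fresh noises is zero if all of them were set to zero, and is otherwise uniform. Condition on any history of $\pi$ up to time $t$ and on any action $A_t$, and then follow $\pi$. By (5), for $s\ge t+K-1$, the conditional mean of $R_s$ is
$$\eta\,\mathbf 1\{e_t=0\}+\frac{1-\eta}{q}.\tag{6}$$
Thus, at every window $z$ visited by $\pi$, with input $u$, and for every $a\ne\pi(u)$,
$$Q^\pi(z,\pi(u))-Q^\pi(z,a)\ge\frac{\eta\gamma^{K-1}}{1-\gamma}-(K-1).$$
This is at least $2$ when $\gamma$ is close to $1$.

Let $b$ be the consistent belief. Let $\tilde Q$ be the fixed point of (1) at $\epsilon=0$, with the maximum replaced by the action of $\pi$. Both $\tilde Q$ and $Q^\pi$ lie in $[0,1/(1-\gamma)]$, and their equations have the same first $N$ rewards. Hence
$$\big|\tilde Q(u,a)-\mathbb E_{z\sim b(\cdot\mid u)}Q^\pi(z,a)\big|\le\frac{\phi}{1-\gamma}<1.$$
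So $\pi$ is the only greedy policy for $\tilde Q$, and consequently $\tilde Q=Q_{\pi,b}$.

Finally, (6) gives
$$J(\pi)/J^*\le(1-\gamma^{K-1})+\eta+1/q.$$
Choose $\theta$ and $q$ with $\eta+1/q\le\delta/2$, and take $\gamma$ close to $1$. ∎

### D.3 Proof of Theorem 4.4

**The model.** Choose
$$1/n<f_1<f_0<f_2<\min\{1,\,1/n+\delta\},$$
with $f_0$ rational. There are $q$ arms. A fraction $f_0$ of them pay $1$, and the others pay $0$. The variable $X$ is constant.

The variable $H_t$ stores a symbol in $\{1,\dots,M\}$, which $Y_t$ copies. It also stores a partial map $w$ from symbols to arms, and a lock bit. An episode begins unlocked, with $w$ empty and a uniform symbol. While unlocked, $H$ evolves as follows.

- If $w(Y_t)$ is undefined, it records $w(Y_t)=A_t$.
- If $w(Y_t)$ is defined and differs from $A_t$, and some recorded symbol has an arm paying $0$, it locks. It then shows the least such symbol forever.
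- Unless it has locked, it draws a fresh uniform symbol.

The initial greedy policy $\pi$ is a uniformly random map from symbols to arms. Let $f$ be the fraction of symbols at which it earns $1$. Choose $M$ so that $f\in[f_1,f_2]$ with probability at least $1-\delta/4$, and fix such a $\pi$. There are finitely many such policies, so the choices of $\gamma$ and $\epsilon$ below can be made uniformly.

Under $\pi$, the environment never locks. Hence $J(\pi)=fJ^*$, and the value at symbol $y$ is
$$\bar V(y)=r(\pi(y))+v,\qquad v=\frac{\gamma f}{1-\gamma}.$$
Put $c=(nf_1-1)/2>0$. Since $\kappa\to n$ as $\gamma\to1$, for $\gamma$ close to $1$ we have
$$(1-\gamma^n)v=\kappa f\ge1+c.\tag{7}$$

Consider an auxiliary learner that always acts $\epsilon$-greedily around $\pi$ and bootstraps from $V_k(y)=Q_k(y,\pi(y))$. Its episodes are i.i.d. It coincides with the real learner for as long as its greedy policy is $\pi$, so it suffices to show that this policy never changes. Call an entry $(y,a)$ *exploratory* if $a\ne\pi(y)$.

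**Step 1: the entries of $\pi$.** Apply Lemma C.1 to $V_k$. For small $\epsilon$ we may take $p=1/(2M)$. At $\epsilon=0$, the target at $y$ has mean within $\gamma^n\|V_k-\bar V\|_\infty$ of $\bar V(y)$, so we may take $\beta\to0$ as $\epsilon\to0$.

There is therefore a $k_0$, independent of $\epsilon$, such that for all small $\epsilon$, with probability at least $1-\delta/4$,
$$\|V_k-\bar V\|_\infty\le c/4\qquad\text{for all }k\ge k_0.\tag{8}$$

**Step 2: the first rounds.** Take $\epsilon\le\delta/(4k_0)$. With probability at least $1-\delta/4$, no exploratory entry is updated in the first $k_0$ rounds. An exploratory entry that has not been updated equals zero. It cannot displace $\pi$, whose entries are nonnegative and win ties.

**Step 3: most exploratory updates are punished.** Call an update of an exploratory entry $(y,a)$ *clean* if both of the following hold:

- $A_T$ is the episode's only departure from $\pi$;
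- both $y$ and some symbol at which $\pi$ earns $0$ appeared before time $T$.

Given $Y_T=y$, the choice $A_T=a$ is independent of the earlier history and of $T$. So, as $\epsilon\to0$, the conditional probability that the update is not clean tends to a limit of at most
$$2\,\mathbb E(1-1/M)^T=\frac{2(1-\gamma)}{1-\gamma+\gamma/M}\le2M(1-\gamma).$$
For small $\epsilon$, this probability is at most $\zeta=3M(1-\gamma)$.

For one entry, the indicators that its successive updates are not clean are i.i.d. Their running means form a reverse martingale. Put $\alpha=c/(4(n+1+c))$. By Doob's maximal inequality, these means ever exceed $\alpha$ with probability at most $\zeta/\alpha$.

Take $\gamma$ so close to $1$ that $Mq\zeta/\alpha\le\delta/4$. This condition does not involve $\epsilon$ or $k_0$. Then, with probability at least $1-\delta/4$, no exploratory entry ever has more than a fraction $\alpha$ of updates that are not clean.

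**Conclusion.** Assume the events of Steps 1–3. In a clean update, the environment locks at time $T+1$ on a symbol where $\pi$ earns $0$. By (7) and (8), the target is at most
$$1+\gamma^n(v+c/4)\le v-3c/4.$$
Every other exploratory target is at most $v+n+1+c/4$. Hence each updated exploratory entry $(y,a)$ satisfies
$$Q_k(y,a)\le v-\tfrac34c+\alpha(n+1+c)=v-\tfrac12c<v-\tfrac14c\le V_k(y).$$
The greedy policy therefore remains $\pi$ forever. Its value is $fJ^*\le(1/n+\delta)J^*$, and the four failure probabilities sum to at most $\delta$. ∎
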